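\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Grad}{\mathrm{Grad}}
\newcommand{\tO}{\widetilde O}

\title{Curvature Without Common Random Numbers: An $\eps^{-7/2}$ Shot Complexity for Smooth Variational Quantum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many measurements (shots) are needed to find an $\eps$-stationary point of an $n$-parameter variational quantum objective with an $L$-Lipschitz gradient, possibly augmented by a known smooth classical term. Shots are independent, so common random numbers are unavailable. Stochastic gradient methods need order $n^2\eps^{-4}$ shots, and existing ways of improving the exponent of $\eps$ raise the exponent of $n$. We give a method that uses $\tO(n^2\sqrt L\,\eps^{-7/2})$ shots in the many-parameter regime $n\ge L/\eps$. It runs stochastic gradient descent with a batch too small to make the iterates stationary, and then removes the accumulated noise using Hessian--vector products. We also prove a lower bound of $\widetilde\Omega(n^2\eps^{-7/2})$ for all algorithms when $L=1$ and $n\ge\eps^{-3}$. The lower bound uses the classical term. Without that term, the upper bound still holds and its optimality is open.
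\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) finds a point with gradient norm at most $\eps$ from $O(\eps^{-4})$ samples \cite{GL}. If only the gradient is Lipschitz, this cannot be improved \cite{ACD}. The known improvements require more. With common random numbers (CRNs) and mean-squared smoothness, variance reduction gives $\eps^{-3}$ \cite{SPIDER}, as do stochastic Hessian--vector products \cite{ACD2}. With a Lipschitz Hessian, the rate is $\eps^{-7/2}$ \cite{FLZ,CM,ACD2}.

Menickelly, Wild, and Xie \cite{MWX} asked what curvature information can contribute when CRNs are absent. Their quasi-Newton method Q-SASS outperforms its first-order parent \cite{JSX} in experiments. Its nonconvex guarantee, however, is the same $O(\eps^{-2})$ iterations, and they prove no lower bounds. We show that, for the quantum problems that motivated their work, curvature information lowers the exponent in the worst-case sample complexity.

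\subsection{Motivation -- Variational Quantum Algorithms}

A variational quantum algorithm minimizes the expectation $\phi(x)$ of an observable in a state prepared by a circuit with parameters $x\in\R^n$. A shot is a bounded, unbiased, independent estimate of $\phi(x)$. The parameter-shift rule \cite{Schuld} turns shots into gradient estimates, and one gradient of accuracy $\eps$ costs order $n^2/\eps^2$ shots. The table lists what results from inserting such estimates into standard analyses, for a bounded objective with an $L$-Lipschitz gradient. Logarithms and lower-order terms are omitted.

\begin{center}
\begin{tabular}{ll}
Method & Shots\\ \hline
SGD \cite{GL,Sweke}; step search with gradients of accuracy $\eps$ \cite{JSX,MHO,MWX} & $n^2L\,\eps^{-4}$\\
Random coordinate descent (proposed for circuits in \cite{Ding}) & $n^2\eps^{-4}$\\
Methods for Lipschitz Hessians \cite{FLZ,CM} & $n^{9/4}\sqrt L\,\eps^{-7/2}$\\
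Variance reduction with parameter-shift Hessians \cite{ACD2} & $n^{5/2}\eps^{-3}$\\
This paper, for $n\ge L/\eps$ and $L\le1/\eps$ & $n^2\sqrt L\,\eps^{-7/2}$
\end{tabular}
\end{center}

The extra power of $n$ in the third row arises because the Hessian need not have a dimension-free Lipschitz constant. For example, $\phi(x)=n^{-1}\cos(\sum_ix_i)$ has $L=1$, while its Hessian has Lipschitz constant $\sqrt n$.

Other analyses of variational optimization treat biased evaluations \cite{KKMZ}, noise-aware trust regions \cite{LMS}, and simultaneous perturbation, with and without variance reduction \cite{NMP,Qin}. Harrow and Napp \cite{HN} prove black-box lower bounds on measurements for a family of problems that are convex near their optima. We know of no earlier bound that improves on $\eps^{-4}$ for general smooth circuits while keeping the factor $n^2$.

\subsection{Our Contributions}

Theorem~\ref{thm:upper} gives the last row of the table, with high probability and with essentially no increase in the objective. It also allows a known classical term $r$, such as a regularizer or penalty. Theorem~\ref{thm:lower} shows that no algorithm does better on this class, up to logarithms. For constant $L$ and polynomially many parameters $n\ge\eps^{-3}$, the shot complexity of the class is therefore $\widetilde\Theta(n^2\eps^{-7/2})$.

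The main new fact is Proposition~\ref{prop:uniform}. Although the Hessian can change abruptly, its action on a Gaussian vector changes at a nearly dimension-free rate, \emph{simultaneously at all points}. The noise in SGD therefore propagates linearly, even though the iterates depend on that noise. Its contribution can be computed afterwards and subtracted.

Freezing the Hessian over an epoch is an idea from \cite{FLZ}, and comparing SGD with a linear Gaussian process appears in \cite{DML}. Both works assume a Lipschitz Hessian. Our lower bound is a chain construction in the tradition of \cite{CDHS,ACD}. Its links are built from a random tensor, in the spirit of hardness results for bounded polynomials \cite{BS} and spiked tensors \cite{MRZ}.

Section~\ref{sec:setting} fixes the model, Section~\ref{sec:alg} states the algorithm, and Section~\ref{sec:analysis} proves both bounds. Three technical propositions are proved in the appendices.

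\section{Problem Setting and Oracles}\label{sec:setting}

We minimize $\Phi=\phi+r$ over $\R^n$, starting from $x^{\rm in}$. Norms are Euclidean or operator norms unless marked otherwise.

\begin{assumption}\label{as:circuit}
$\phi(x)=\langle\psi(x)|\cH|\psi(x)\rangle$, where $\cH$ is Hermitian with $\|\cH\|\le1$, and
\[
\psi(x)=V_ne^{-\mathrm ix_nP_n/2}\cdots V_1e^{-\mathrm ix_1P_1/2}\psi_0 .
\]
Here $\psi_0$ is a unit vector, the $V_j$ are unitary, and the $P_j$ are Hermitian with $P_j^2=I$.
\end{assumption}

\begin{assumption}\label{as:smooth}
For known $L,\Delta\ge1$, we have $\|\nabla^2\phi\|\le L$ everywhere and $\Phi(x^{\rm in})-\inf\Phi\le\Delta$. The function $r$, which may be zero, is known. It satisfies $\|\nabla^2r\|\le L$, and $\nabla^2r$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:shot}
A shot at $x$ returns a number in $[-1,1]$ with mean $\phi(x)$, independently of the past given $x$.
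\end{assumption}

Assumption~\ref{as:circuit} gives the parameter-shift rule
\begin{equation}\label{eq:shift}
\partial_i\phi(x)=\tfrac12\big[\phi(x+\tfrac\pi2e_i)-\phi(x-\tfrac\pi2e_i)\big].
\end{equation}
Differentiating it twice, and then iterating it, shows that
\begin{equation}\label{eq:bern}
\|\partial_i\nabla^2\phi\|\le L,\qquad\|\partial_i^2\nabla^2\phi\|\le L .
\end{equation}
It is convenient to have exactly Gaussian noise. A Poisson rejection step, as in \cite{BR}, provides it.

\begin{proposition}\label{prop:gauss}
A sample from $N(\phi(x),1)$ can be generated with $O(1)$ shots in expectation.
\end{proposition}
\begin{proof}
Round shots to $\pm1$ without changing their mean. Draw $Z$ with density proportional to $e^{-z^2/2+|z|}$, take a $\mathrm{Poisson}(2|Z|)$ number of shots, and accept $Z$ if all of them equal $\operatorname{sign}Z$. Given $Z$, the acceptance probability is $e^{\phi(x)Z-|Z|}$, so an accepted $Z$ has law $N(\phi(x),1)$. The overall acceptance probability is at least the absolute constant $\E e^{-2|Z|}$.
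\end{proof}

\paragraph{Scaling.} In Sections~\ref{sec:alg}--\ref{sec:correct} and Appendix~\ref{app:uniform} we divide $\phi$, $r$, and $\Phi$ by $2L$ and keep their names. Then $\|\nabla^2\Phi\|\le1$, and the target accuracy is $\bar\eps=\eps/(2L)$. By \eqref{eq:shift} and Proposition~\ref{prop:gauss}, adding artificial noise if necessary, we can sample
\[
\Grad(x,\theta)\sim N\big(\nabla\Phi(x),(\theta/n)I\big)
\]
with $O(n^2/(L^2\theta))$ expected shots whenever $\theta\le n/L^2$. All our calls satisfy this condition.

\section{A CRN-Free Algorithm with a Curvature Correction}\label{sec:alg}

Let $\eps,\delta\in(0,1)$ and $n\ge L/\eps$. For sufficiently large absolute constants $C_0$ and then $C_1$, set
\[
\ell=\lceil C_1\log(2n\Delta/\delta)\rceil,\quad \Lambda=C_0\ell^{3/2},\quad K=\lceil\bar\eps^{-1/2}\rceil,\quad\theta=\Lambda^{-6}K^{-3},\quad J=\sqrt{K\theta}.
\]
The letter $C$ denotes absolute constants that do not depend on $C_0$ or $C_1$. The notation $\tO$ hides powers of $\ell$. The gradient noise has size $\sqrt\theta\approx\bar\eps^{3/4}$, which is much larger than the target $\bar\eps$ when $\eps$ is small.

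\paragraph{Algorithm 1.} Set $y=x^{\rm in}$. Repeat the following epoch at most $2\Delta/(L\theta)+1$ times.
\begin{enumerate}
\item Put $y_0=y$ and $y_{t+1}=y_t-\Grad(y_t,\theta)$ for $0\le t<2K$.
\item Estimate each $\Phi(y_t)$ to within $\theta/8$, with failure probability $e^{-\ell}$. If some estimate is at least $\theta/2$ below that of $\Phi(y_0)$, set $y$ to that $y_t$ and begin a new epoch.
\item Otherwise draw $\ell$ independent uniform indices $t\in\{0,\dots,K-1\}$ and compute $\hat x=\mathrm{Correct}(t)$ for each. Estimate each $\nabla\Phi(\hat x)$ to within $\bar\eps/4$, with failure probability $e^{-\ell}$. Stop, returning a candidate with the smallest estimated gradient norm.
\end{enumerate}

To describe the correction, let $A=\nabla^2\Phi(y)$ and let $\zeta_t=y_t-y_{t+1}-\nabla\Phi(y_t)$ be the noise in step $t$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
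\[
F_j(\lambda)=\chi(K\lambda)\,\chi(2-\lambda)\,(1-\lambda)^j .
\]
The correction approximates the \emph{shadow point}
\begin{equation}\label{eq:shadow}
x_t=y_t+\sum_{s<t}F_{t-1-s}(A)\zeta_s .
\end{equation}
The function $F_j$ is supported in $[0,2]$. Expand it on $[-\pi,\pi]$ as $F_j(\lambda)=\operatorname{Re}\sum_{k\ge0}c_{j,k}e^{\mathrm ik\lambda}$, and let $M=\lceil K^{5/3}\rceil$.

\paragraph{Algorithm 2: $\mathrm{Correct}(t)$.}
\begin{enumerate}
\item Remeasure the noise: $\tilde\zeta_s=y_s-y_{s+1}-\Grad(y_s,\theta/K^2)$ for $s<t$.
\item Form $b_k=\sum_{s<t}c_{t-1-s,k}\,\tilde\zeta_s$ for $0\le k\le M$.
\item Set $v=b_M$. For $k=M-1,\dots,0$, replace $v$ by $b_k$ plus an estimate of $e^{\mathrm iA}v$.
\item Return $y_t+\operatorname{Re}v$.
\end{enumerate}
The estimates in step 3 use a Taylor polynomial and finite differences of gradients; Section~\ref{sec:correct} specifies them. The matrix $A$ is never formed.

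\section{Analysis and Complexity Results}\label{sec:analysis}

\subsection{General analysis framework}

The following proposition replaces Lipschitz continuity of the Hessian. It is proved in Appendix~\ref{app:uniform}.

\begin{proposition}\label{prop:uniform}
Fix $y$. Let $\xi$ be a centered Gaussian vector with covariance at most $(\sigma^2/n)I$, where $e^{-\ell}\le\sigma\le1$. With probability at least $1-e^{-\ell}$,
\[
\big\|(\nabla^2\Phi(x)-\nabla^2\Phi(y))\,\xi\big\|\le C\ell^{3/2}\sigma\,(\|x-y\|+\sigma)\qquad\text{for all }x\in\R^n.
\]
\end{proposition}

It yields a dichotomy: either an epoch makes progress, or most of its early shadow points are stationary.

\begin{proposition}\label{prop:epoch}
Given the starting point $y$ of an epoch, the following hold with probability at least $1-CKe^{-\ell}$.
\begin{enumerate}
\item $\Phi(x_t)\le\Phi(y)+C\Lambda^2\theta$ for all $t\le2K$.
\item Either $\Phi(y_t)\le\Phi(y)-\theta$ for some $t\le2K$, or $\sum_{t<K}\|\nabla\Phi(x_t)\|^2\le C\Lambda^2\theta$.
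\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Pi=\chi(KA)$ and $\xi_t=y_t-x_t$. By \eqref{eq:shadow}, $\xi_0=0$ and $\xi_{t+1}=(I-A)\xi_t-\Pi\zeta_t$. Define
\[
e_t=\nabla\Phi(y_t)-\nabla\Phi(x_t)-A\xi_t,\qquad x_t'=x_t-\nabla\Phi(x_t)-e_t,\qquad\nu_t=-(I-\Pi)\zeta_t .
\]
Then $x_{t+1}=x_t'+\nu_t$.

The vector $\xi_t$ lies in the span of the eigenvectors of $A$ with positive eigenvalue. It is Gaussian with covariance at most $(2J^2/n)I$. Also $\E\,\xi_t^\top A\xi_t\le\theta$, because $\lambda\sum_j(1-\lambda)^{2j}\le1$ on $(0,1]$. The vector $\nu_t$ lies in the span of the eigenvectors with eigenvalue below $1/K$, so $\nu_t^\top A\nu_t\le\|\nu_t\|^2/K$.

With the stated probability, for all $t\le2K$ and all $x$,
\begin{gather}
\|\xi_t\|\le\Lambda J,\qquad\|\nu_t\|\le\Lambda\sqrt\theta,\qquad\Big\|\sum_{s<t}\nu_s\Big\|\le\Lambda J,\qquad\xi_t^\top A\xi_t\le\Lambda^2\theta,\label{eq:g1}\\
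\|(\nabla^2\Phi(x)-A)\xi_t\|\le\Lambda J(\|x-y\|+J),\qquad\|(\nabla^2\Phi(x)-A)\nu_t\|\le\Lambda\sqrt\theta(\|x-y\|+J),\label{eq:g2}\\
\sum_{s<t}\nabla\Phi(x_s')^\top\nu_s\le\frac1{100}\sum_{s<t}\|\nabla\Phi(x_s')\|^2+\Lambda^2\theta.\label{eq:g3}
\end{gather}
Here \eqref{eq:g1} is Gaussian concentration and \eqref{eq:g2} is Proposition~\ref{prop:uniform}. For \eqref{eq:g3}, the point $x_s'$ is determined before $\zeta_s$ is drawn, so we can apply Markov's inequality to the exponential supermartingale with parameter $1/(50\theta)$. The rest of the proof is deterministic.

\emph{Step 1: the linearization errors.} Write
\[
g_t=\|\nabla\Phi(x_t)\|,\quad S_t=\sum_{s<t}g_s^2,\quad E_t=\sum_{s<t}\|e_s\|^2,\quad R_t=\sqrt{2KS_t}+\sqrt{2KE_t}+3\Lambda J .
\]
The points $x_s,y_s$ with $s\le t$ and $x_s'$ with $s<t$ are all within $R_t-J$ of $y$. Integrating \eqref{eq:g2} along the segment from $x_s$ to $y_s$ gives $\|e_s\|\le\Lambda JR_t$. Since $KJ=\Lambda^{-3}$,
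\[
E_t\le2K\Lambda^2J^2R_t^2\le C\Lambda^{-4}(S_t+E_t)+C\Lambda^{-2}\theta .
\]
For large $C_0$ this gives $E_t\le(S_t+\theta)/100$. Hence $R_t\le C\sqrt K(\sqrt{S_t}+\Lambda\sqrt\theta)$, and
\begin{equation}\label{eq:R}
\Lambda^2J^2R_t\le C\Lambda^{-1}\sqrt\theta\,(\sqrt{S_t}+\Lambda\sqrt\theta)\le S_t/100+C\theta .
\end{equation}

\emph{Step 2: descent.} Smoothness gives $\Phi(x_s')\le\Phi(x_s)-g_s^2/2+\|e_s\|^2/2$ and $\|\nabla\Phi(x_s')\|\le2g_s+\|e_s\|$. For $s<t$, Taylor's formula with \eqref{eq:g1} and \eqref{eq:g2} gives
\[
\Phi(x_{s+1})\le\Phi(x_s')+\nabla\Phi(x_s')^\top\nu_s+\tfrac12\Lambda^2\theta(1/K+R_t).
\]
Summing over $s<t$ and using \eqref{eq:g3} and \eqref{eq:R}, we obtain
\[
\Phi(x_t)\le\Phi(y)-S_t/3+C\Lambda^2\theta .
\]
This proves the first claim. Taylor's formula also gives $\Phi(y_t)\le\Phi(x_t)+\Lambda Jg_t+\frac12\Lambda^2\theta+\frac12\Lambda^2J^2R_t$. Therefore
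\begin{equation}\label{eq:ydrop}
\Phi(y_t)\le\Phi(y)-S_t/4+\Lambda Jg_t+C\Lambda^2\theta .
\end{equation}

\emph{Step 3: an epoch without progress.} Suppose $\Phi(y_t)>\Phi(y)-\theta$ for all $t\le2K$. By \eqref{eq:ydrop}, $S_t\le4\Lambda Jg_t+C'\Lambda^2\theta$ for an absolute constant $C'\ge1$. If $S_K\le2C'\Lambda^2\theta$, we are done.

Otherwise $g_t\ge S_t/(8\Lambda J)$ for $K\le t<2K$. For these $t$, the bound $g_t\le2g_{t-1}+\|e_{t-1}\|+\|\nu_{t-1}\|$ gives $S_{t+1}\le CS_t$. Thus
\[
\frac1{S_t}-\frac1{S_{t+1}}=\frac{g_t^2}{S_tS_{t+1}}\ge\frac1{C\Lambda^2J^2}.
\]
Summing over these $K$ indices yields $S_K\le C\Lambda^2J^2/K=C\Lambda^2\theta$.
\end{proof}

\subsection{The curvature correction and the upper bound}\label{sec:correct}

Along a general direction, an accurate finite difference may require a step as short as $n^{-1/2}$, which amplifies the shot noise. Along Gaussian directions, steps of nearly unit length suffice.

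Let $a_j$, for $|j|\le k$, be the central difference weights such that $\sum_ja_jf(j/k)=f'(0)$ for all polynomials $f$ of degree at most $2k$. Explicitly, $a_0=0$ and
\[
a_{\pm j}=\pm\frac{(-1)^{j+1}k\,(k!)^2}{j\,(k-j)!\,(k+j)!},\qquad\text{so that}\quad\sum_j|a_j|\le2k^2 .
\]

\begin{proposition}\label{prop:hvp}
Let $h=c/(\sqrt k\log2n)$ for a small absolute constant $c$. If $y$ is fixed and $v$ is centered Gaussian with covariance at most $(h^2/n)I$, then
\[
\E\Big\|\sum_ja_j\nabla\phi\big(y+\tfrac jkv\big)-\nabla^2\phi(y)v\Big\|^2\le Cnk^516^{-k}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:hvp}. We now specify step 3 of Algorithm 2. Let
\[
k=10\ell,\qquad V=C_2K^{3/2}\theta,\qquad\vartheta=\theta/(KM),
\]
where $C_2$ is a large absolute constant. To estimate $Av$ for a real $v$, proceed as follows.
\begin{itemize}
\item Apply the difference formula to $hv/\sqrt V$, using $\Grad-\nabla r$ in place of $\nabla\phi$.
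\item Multiply the result by $\sqrt V/h$ and add $\nabla^2r(y)v$.
\item Choose the noise level of $\Grad$ so that the output has noise covariance $(\vartheta/n)I$. This level is $\vartheta h^2/(V\sum_ja_j^2)$.
\end{itemize}
Real and imaginary parts are treated separately. To estimate $e^{\mathrm iA}v$, put $w_0=v$, let $w_j$ be $\mathrm i/j$ times an estimate of $Aw_{j-1}$, and return $\sum_{j\le10\ell}w_j$.

\begin{proposition}\label{prop:correct}
Given $y$ and $t<K$, with probability at least $1-2e^{-\ell}$ over the epoch and the correction,
\[
\|\mathrm{Correct}(t)-x_t\|\le C\Lambda\sqrt{\theta/K}.
\]
The correction uses $\tO(n^2K^6/L^2)$ expected shots.
\end{proposition}

\begin{proof}
For $j<K$, direct differentiation gives $\int F_j^2\le C$, $\int(F_j')^2\le CK$, and $\int(F_j'')^2\le CK^3$. By Parseval's identity and the Cauchy--Schwarz inequality, splitting the first sum at $\sqrt K$,
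\begin{equation}\label{eq:fourier}
\sum_{k'\ge0}|c_{j,k'}|\le CK^{1/4},\qquad\sum_{k'>M}|c_{j,k'}|\le C(K/M)^{3/2}\le C/K .
\end{equation}

First consider the \emph{ideal} process, in which every estimate of $Av$ equals $Av$ plus its Gaussian noise. Each estimate of $e^{\mathrm iA}v$ then equals $P(A)v$ plus independent noise of covariance at most $C\vartheta I/n$, where $P$ is the Taylor polynomial. We have $\|P(A)-e^{\mathrm iA}\|\le e^{-10\ell}$, so $\|P(A)^{k'}\|\le2$ for $k'\le M$.

Moreover, $\tilde\zeta_s-\zeta_s$ is independent Gaussian noise. Every vector in steps 2 and 3 is thus a fixed linear image of independent centered Gaussians. By \eqref{eq:fourier}, its covariance is at most
\[
C(K^{1/2}\cdot K\theta+M\vartheta)I/n\preceq VI/n .
\]
The final error is a centered Gaussian vector with three sources:
\begin{itemize}
\item truncating the Fourier and Taylor series, with mean square at most $CK^{-2}\cdot K\theta$;
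\item remeasuring the noise, with mean square at most $CK\cdot\theta/K^2$;
\item the noise in the products, with mean square at most $CM\vartheta$.
\end{itemize}
Each is at most $C\theta/K$. Gaussian concentration gives the claimed accuracy for the ideal process, with failure probability $e^{-\ell}$.

The actual process differs only in the conditional means of $O(M\ell)$ Gaussian estimates. By the chain rule, the Kullback--Leibler divergence of the ideal law from the actual law is $n/(2\vartheta)$ times the sum of the expected squared biases. These expectations are taken \emph{under the ideal law}, where Proposition~\ref{prop:hvp} applies. The divergence is therefore at most $e^{-2\ell}$, and Pinsker's inequality transfers the bound.

Step 1 costs $O(n^2K^3/(L^2\theta))=\tO(n^2K^6/L^2)$ shots. Step 3 makes $\tO(M)$ gradient calls, each costing $\tO(n^2K^{5/2}M/L^2)$. Finally, $K^{5/2}M^2\le CK^6$.
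\end{proof}

We state the complexity in the original units.

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{as:circuit}--\ref{as:shot} hold, let $\eps,\delta\in(0,1)$, and let $n\ge L/\eps$. With probability at least $1-\delta$, Algorithm 1 returns $\hat x$ with
\[
\|\nabla\Phi(\hat x)\|\le\eps\qquad\text{and}\qquad\Phi(\hat x)\le\Phi(x^{\rm in})+\eps .
\]
It takes $\tO(L\Delta\eps^{-2})$ SGD steps, and its expected number of shots is
\[
\tO\big(n^2\Delta\sqrt L\,\eps^{-7/2}+n^2L\,\eps^{-3}\big).
\]
The first term dominates when $L\le1/\eps$.
\end{theorem}

\begin{proof}
We work in the scaled units. For the analysis, imagine that step 3 is carried out in every epoch, with its result discarded when step 2 succeeds. This avoids conditioning on the outcome of step 2. By a union bound and the choice of $C_1$, the following hold in all epochs with probability at least $1-\delta$:
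\begin{itemize}
\item all value and gradient estimates have their stated accuracy;
\item the conclusions of Propositions~\ref{prop:epoch} and~\ref{prop:correct} hold;
\item some sampled index has $\|\nabla\Phi(x_t)\|$ at most the median over $t<K$.
\end{itemize}

Each accepted epoch lowers $\Phi$ by at least $\theta/4$, and the initial gap is at most $\Delta/(2L)$. So step 3 is reached. In that epoch no iterate lowers $\Phi$ by $\theta$. By Propositions~\ref{prop:epoch} and~\ref{prop:correct}, some candidate has gradient norm at most
\[
C\Lambda\sqrt{\theta/K}=C\Lambda^{-2}K^{-2}\le\bar\eps/2 .
\]
The returned candidate therefore has gradient norm at most $\bar\eps$. It is within $\bar\eps/2$ of its shadow point, so its value is at most $\Phi(y)+C\Lambda^2\theta+\bar\eps^2\le\Phi(x^{\rm in})+\bar\eps$.

There are $O(K\Delta/(L\theta)+K)$ SGD steps, each costing $O(n^2/(L^2\theta))$ shots. Each value estimate costs $\tO(1+1/(L^2\theta^2))$ shots, which is no more up to logarithms because $n\ge L/\eps$. Substituting $K$ and $\theta$ gives the first term. Step 3 is executed once and gives the second.
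\end{proof}

\subsection{A matching lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C_*$ with the following property. Let $n\ge C_*$ and $n^{-1/3}\le\eps\le(\log n)^{-C_*}$. There are a circuit $\psi$, a function $r$, and a family of observables satisfying Assumptions~\ref{as:circuit} and~\ref{as:smooth} with $L=\Delta=1$ and $x^{\rm in}=0$, such that the following holds. Suppose a randomized algorithm knows $\psi$ and $r$, receives $\pm1$-valued shots, and finds a point with $\|\nabla\Phi\|\le\eps$ with probability at least $2/3$ for every observable in the family. Then for some observable its expected number of shots is at least
\[
n^2\eps^{-7/2}/(\log n)^{C_*}.
\]
\end{theorem}

The instance hides about $\eps^{-3/2}$ keys, and every stationary point reveals all of them. Each key is encoded in a weak linear field that becomes visible only after the earlier keys are found. The function $r$ decodes the field, but an algorithm cannot decode it without about $n^2/\eps^2$ shots.

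Throughout, $n$ is large. Call a positive quantity \emph{moderate} if it and its inverse are bounded by an absolute power of $\log n$. Put
\[
m=\lceil20\log_2n\rceil,\qquad p=\lceil10\log_2n\rceil,\qquad D=m^4,\qquad d=\lfloor n/(2mp)\rfloor .
\]
Let $\Omega=\{\pm d^{-1/2}\}^{pd}$. Each element of $\Omega$ is a $p$-tuple of unit vectors in $\R^d$. The encoding is provided by the next proposition, proved in Appendix~\ref{app:secret}.

\begin{proposition}\label{prop:secret}
There are a $p$-linear form $\tau$ on $(\R^d)^p$, a moderate $\gamma\le1$, and distributions $\pi_\pm$ on $\Omega$ with these properties.
\begin{enumerate}
\item $|\tau|\le1/3$ on tuples of unit vectors, and $\pm\tau(g)\ge\gamma$ on the support of $\pi_\pm$.
\item Suppose a procedure adaptively observes $w_t^\top g+N(0,1)$, subject to $\sum_t\|w_t\|^2\le d^2/(4096p)$. Its transcripts under $g\sim\pi_+$ and $g\sim\pi_-$ are within $8/n$ in total variation.
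\end{enumerate}
\end{proposition}

\paragraph{Constants.} Let
\[
\tilde\tau(u_1,\dots,u_p)=\tau(u_1,\dots,u_p)\prod_j\chi\big(2-p(\|u_j\|^2-1)\big).
\]
Then $|\tilde\tau|\le1$, and $\tilde\tau=\tau$ on $\Omega$. Its first three derivatives have operator norm at most some $B$ with $1\le B\le Cp^C$. Define the moderate constants
\[
\Gamma_0=100/\gamma,\qquad\Gamma=4B(\Gamma_0B+3)/\gamma,\qquad Q=2\Gamma\sqrt{pm},\qquad S=64Q^2+4 .
\]
For a sufficiently small moderate $\kappa$, set
\[
R=\lfloor\kappa\gamma/(100D\eps)\rfloor,\qquad\rho=R^{-1/2},\qquad T=\lfloor1/(2\kappa S\rho^3)\rfloor .
\]
Up to moderate factors, $\rho=\sqrt\eps$ and $T=\eps^{-3/2}$. By taking $C_*$ large, we make $\rho$ smaller than any moderate quantity needed below.

\paragraph{The circuit.} The state is a product of qubits $(\cos\frac\alpha2,\sin\frac\alpha2)$, each with its own angle $\alpha$. For such a state, $\|\partial_u\psi\|=\|u\|/2$ and $\|\partial_u^2\psi\|\le\|u\|^2/2$, where $u$ is a direction in angle space. Hence, as a function of the angles,
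\begin{equation}\label{eq:product}
\langle\psi|G|\psi\rangle\text{ has gradient norm at most }\|G\|\text{ and Hessian norm at most }2\|G\|
\end{equation}
for every Hermitian $G$. There are two kinds of qubits.

\emph{Register qubits} are indexed by $i\le T$, $l\le m$, and $c\le D$. Each angle $\alpha_{ilc}$ is the sum of $R$ parameters, applied as consecutive rotations. Measuring in the $X$ basis gives independent signs with means $\sin\alpha_{ilc}$. Let $\hat z_{il}$ be the average of these signs over $c$, and let $z_{il}=\E\hat z_{il}$.

\emph{Decoder qubits} have one parameter each. We write their angles as $v=\rho\,(u,o)$, where $u=(u_1,\dots,u_m)\in(\R^{pd})^m$ and $o\in\R^m$. Put
\[
w_\nu(v)=\sin v_\nu\prod_{\nu'\ne\nu}\cos^2(v_{\nu'}/2).
\]
Let $|\nu\rangle$ be the basis state in which only qubit $\nu$ is excited. Then $a^\top w(v)$ is the expectation of $\sum_\nu a_\nu(|0\rangle\langle\nu|+|\nu\rangle\langle0|)$, an operator of norm $\|a\|$. It follows that $\|w(v)\|\le\min\{1,\|v\|\}$ and, by \eqref{eq:product},
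\begin{equation}\label{eq:w}
\|\nabla(a^\top w)\|\le\|a\|,\qquad\|\nabla(a^\top w)(v)-a\|\le2\|a\|\|v\|.
\end{equation}
The number of parameters used is $TmDR+m(pd+1)\le n$, because $\eps^{-5/2}\le n^{5/6}$. Any others act on an idle qubit.

\paragraph{The objective.} Draw independent uniform keys $K_1,\dots,K_T\in\{\pm1\}^m$. Given the keys, draw independent $g_{il}\sim\pi_{K_{il}}$, and let $g_i=(g_{i1},\dots,g_{im})$. Define
\[
d_i(z)=\sum_l\big(\tfrac12-K_{il}z_{il}\big)_+,\qquad\omega_i=(1-\sigma(d_i))\prod_{j<i}\sigma(d_j).
\]
Here $\sigma$ equals $1$ on $[0,\frac1{16}]$, equals $0$ on $[\frac18,\infty)$, and is linear in between. Note that $\sum_i\omega_i\le1$. Let $a_i(z)=(\Gamma g_i,z_i)$, which has norm at most $Q$ on the cube. Set
\begin{align*}
\phi&=\kappa\rho^3\,\E f(\hat z,v),\qquad f(z,v)=S\sum_i\min\{d_i(z),\tfrac12\}-\rho^{-1}\sum_i\omega_i(z)\,a_i(z)^\top w(v),\\
r&=\kappa\rho^3\Big[\frac\Gamma2\|u\|^2+\Gamma_0\sum_l\Big(\frac{o_l^2}2-\tilde\tau(u_l)\sin o_l\Big)+(2S+1)\sum_{i,l,c}W(\alpha_{ilc})\Big].
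\end{align*}
The fixed wall function $W$ is even and convex, vanishes on $[-\frac23,\frac23]$, satisfies $W'(1)\ge1$, and has bounded second and third derivatives.

We check the assumptions. The two parts of $\phi$ are expectations of observables of norm at most $\kappa\rho^3ST/2\le\frac14$ and $\kappa\rho^2Q\le\frac18$. Passing from angles to parameters multiplies Hessian norms by at most $R$. The first part is a sum over disjoint registers, so \eqref{eq:product} gives $\|\nabla^2\phi\|\le\kappa\rho S+2\kappa Q\le1$. The Hessian of $r$ has norm at most $\kappa\rho$ times a moderate constant, and Lipschitz constant at most $\kappa$ times a moderate constant. Both are at most $1$ for small $\kappa$. Finally, $r(0)=0$ and $r\ge-\kappa\rho^3\Gamma_0m$, so $\Phi(0)-\inf\Phi\le1$.

\begin{proposition}\label{prop:reveal}
If $\|\nabla\Phi(x)\|\le\eps$, then $\operatorname{sign}z_{il}=K_{il}$ for all $i$ and $l$.
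\end{proposition}

\begin{proof}
In the variables $(u,o,\alpha)$, the gradient of $\Phi/(\kappa\rho^3)$ has norm at most $\eps/(\kappa\rho^2)\le\gamma/(100D)$.

\emph{The decoder.} Write $\E\sum_i\omega_i(\hat z)a_i(\hat z)=(\Gamma\bar g,\bar z)$, and note that $|\bar z_l|\le1$. The equations for $u$ and $o$, with the first bound in \eqref{eq:w}, give $\|(u,o)\|\le2Q$. The second bound in \eqref{eq:w} is then at most $4\rho Q^2\le1$. Consequently
\begin{equation}\label{eq:decoder}
\Gamma\|u_l-\bar g_l\|\le\Gamma_0B+2,\qquad|o_l-\tilde\tau(u_l)\cos o_l|\le0.03\gamma .
\end{equation}
In particular $|o_l|\le1.03$, so $\cos o_l\ge\frac12$.

\emph{The registers.} We have $|a_i^\top w|/\rho\le2Q^2$ and $\sum_i|\partial\omega_i/\partial\sigma(d_j)|\le2$. So the second term of $f$ is $(S-2)$-Lipschitz in each coordinate of $z$, and $f$ is $2S$-Lipschitz in each coordinate. Let $\hat z^\pm$ denote $\hat z$ with the outcome of qubit $(i,l,c)$ set to $\pm1$. Then
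\begin{equation}\label{eq:quot}
\partial_{\alpha_{ilc}}\E f(\hat z,v)=\frac{\cos\alpha_{ilc}}D\;\E\,\frac{f(\hat z^+,v)-f(\hat z^-,v)}{2/D}.
\end{equation}
This is at most $2S$ in magnitude, so the wall forces $|\alpha_{ilc}|<1$. By Hoeffding's inequality, except with probability $n^{-10}$, the vectors $\hat z$ and $\hat z^\pm$ lie in the box of half-width $1/(1000m)$ around $z$. On that box each $d_j$ is within $1/1000$ of $d_j(z)$.

Suppose that some $d_i(z)$ exceeds $1/32$, and take the first such $i$. Choose $l$ with $\frac12-K_{il}z_{il}>1/(32m)$. We bound the slope of $f$ on the box when $z_{il}$ moves in the direction $K_{il}$. Along this direction $d_i$ has slope $-1$.
\begin{itemize}
\item If $d_i(z)\le\frac14$, the first term of $f$ has slope $-S$. The total slope is at most $-2$.
\item If $d_i(z)>\frac14$, then $\omega_i=1$ on the box, so $\|\bar g_l-g_{il}\|\le1/n$. By \eqref{eq:decoder} and the choice of $\Gamma$, we get $K_{il}\tilde\tau(u_l)\ge\gamma/2$, and then $K_{il}o_l\ge\gamma/5$. The second term of $f$ therefore has slope at most $-\gamma/10$. The first term has nonpositive slope.
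\end{itemize}
Since $K_{il}z_{il}<\frac12$, some $c$ has $K_{il}\alpha_{ilc}<\pi/6$, and hence $K_{il}W'(\alpha_{ilc})\le0$. By \eqref{eq:quot},
\[
K_{il}\,\partial_{\alpha_{ilc}}\Phi/(\kappa\rho^3)\le-\gamma/(40D),
\]
which is a contradiction. Thus every $d_i(z)\le1/32$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We strengthen the oracle. A query names any $(\hat z,v)$ with $\hat z$ in the cube, and receives a sign with mean $\kappa\rho^3f(\hat z,v)$. This simulates a shot, since the algorithm can sample $\hat z$ itself.

Say that a query \emph{hits} $K_j$ if $d_j(\hat z)<\frac12$. This requires $\operatorname{sign}\hat z_j=K_j$. If $K_j$ is missed, the answer depends neither on $d_j$ nor on $g_{j+1},\dots,g_T$. By Proposition~\ref{prop:reveal}, a successful algorithm can hit $K_T$ with one extra query.

Let $\lambda=10\sqrt{\log n}$ and $b=\kappa\rho^2\Gamma$, and define
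\[
N_0=\Big\lfloor\frac{d^2}{4096p\,(4\lambda b)^2}\Big\rfloor .
\]
Up to a moderate factor, $N_0=n^2/\eps^2$. Consider an algorithm that makes at most $TN_0/4\le n^4$ queries.

\emph{Keys are found in order.} Keep a counter $c$, initially $0$, that increases by one when a query hits $K_{c+1}$. The \emph{ideal} oracle first updates the counter and then answers as if all keys beyond $K_c$ were missed. Its answer depends only on $K_1,\dots,K_c$ and $g_1,\dots,g_{c+1}$. A query issued at counter $c$ therefore hits some $K_j$ with $j\ge c+2$ with probability at most $T2^{-m}$. Except with probability $o(1)$ this never happens. In that case the two oracles agree, and success requires the counter to reach $T$.

\emph{Each key is expensive.} Condition on the history at the moment the counter becomes $c$, before that query is answered, and on all $K_j,g_j$ with $j\le c$. The pair $(K_{c+1},g_{c+1})$ still has its prior law. Freeze the counter at $c$ and consider the next $N_0$ answers.

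Fix $l$, and condition also on the blocks $g_{c+1,l'}$ with $l'\ne l$. With $g=g_{c+1,l}$, each answer has mean $\mu+b\,w'^\top g$, where $|\mu|\le\frac34$ and $\|w'\|\le1$ are known. Given the observation
\[
Y=4\lambda b\,w'^\top g+N(0,1),
\]
we can generate a sign with mean $\mu+\frac14\max\{-1,\min\{1,Y/\lambda\}\}$. Since $|\E Y|\le1$, this reproduces the answer up to total variation $n^{-20}$.

By Proposition~\ref{prop:secret} and the choice of $N_0$, changing $K_{c+1,l}$ changes the law of the transcript by at most $9/n$. Changing the bits one at a time, we see that this law is within $9m/n$ of one that does not depend on $K_{c+1}$. Hence $K_{c+1}$ is hit within $N_0$ queries with probability at most $9m/n+N_02^{-m}\le\frac14$.

\emph{Conclusion.} The expected number of stages that end within $N_0$ queries is at most $T/4$. To reach $T$ within the budget, at least $3T/4$ stages must do so. By Markov's inequality, the success probability is at most $\frac13+o(1)$.

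An algorithm as in the theorem, truncated at ten times its worst-case expected cost, succeeds with probability above $\frac12$. That cost is therefore at least a constant times $TN_0$, which equals $n^2\eps^{-7/2}$ up to a moderate factor.
\end{proof}

\section{Conclusion}

The parameter-shift rule does more than supply unbiased gradients. It makes the Hessian of a smooth circuit objective behave, on random vectors, as though it were Lipschitz. One curvature correction then lowers the shot complexity from $n^2\eps^{-4}$ to $\tO(n^2\eps^{-7/2})$ for constant $L$, without CRNs. This rate is optimal when a known smooth classical term is allowed.

The results have limits. The hard instance uses a nonlocal observable and an elaborate $r$, and we do not know the optimal exponent when $r=0$. We have not proved that the dependence on $L$ is optimal. The logarithmic factors are large, and we have not tested the method numerically.

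\appendix

\section{Proof of Proposition~\ref{prop:uniform}}\label{app:uniform}

Let $G,G'$ be independent standard Gaussian vectors in $\R^n$. We use three known inequalities.
\begin{itemize}
\item[(i)] For a bounded set $\mathcal A$ of matrices with operator-norm covering numbers $N(a)$,
\[
\E\sup_{X\in\mathcal A}\|XG\|\le C\Big(\sup_{X\in\mathcal A}\|X\|_F+\int_0^\infty\sqrt{\log N(a)}\,da\Big).
\]
This is the bound of \cite{KMR} combined with Dudley's entropy integral.
\item[(ii)] For a smooth Lipschitz map $F$ into a normed space, $\E\|F(G)-\E F(G)\|\le\frac\pi2\E\|\sum_iG_i'\partial_iF(G)\|$ \cite{Pisier}.
\item[(iii)] For symmetric $n\times n$ matrices, $\E\|\sum_iG_iX_i\|\le\sqrt{2\log2n}\,\|\sum_iX_i^2\|^{1/2}$ \cite{Tropp}.
\end{itemize}

Except with probability $e^{-\ell}/2$, we have $\|\xi\|\le C\sqrt\ell\,\sigma$. This handles the contribution of $r$, and also all $x$ with $\|x-y\|\ge1$.

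Put $H=\nabla^2\phi$, fix $\rho\le2$, and let $\mathcal A=\{H(x)-H(y):\|x-y\|\le\rho\}$. The $i$th row of $H$ has Jacobian $\partial_iH$, so it is $1$-Lipschitz by \eqref{eq:bern} and our scaling. Hence
\begin{equation}\label{eq:frob}
\|H(x)-H(x')\|_F\le\sqrt n\,\|x-x'\| .
\end{equation}
In particular, $N(a)\le(3\rho\sqrt n/a)^n$ for $a\le\rho$, and $N(a)=1$ for $a\ge\min\{1,\rho\sqrt n\}$.

For intermediate $a\le1$ we adapt the proof of the dual Sudakov inequality \cite{LT}. The heat equation and \eqref{eq:bern} give $\|\E H(x+sG)-H(x)\|\le s^2n/2$. Together with (ii) and (iii),
\[
\E\|H(x+sG)-H(x)\|\le\tfrac\pi2s\sqrt{2n\log2n}+s^2n/2 .
\]
This is at most $a/4$ when $s=a/(C\sqrt{n\log2n})$. The set $B_x=\{z:\|H(z)-H(x)\|\le a/2\}$ then has probability at least $\frac12$ under $N(x,s^2I)$. By the Cauchy--Schwarz inequality, it has probability at least $\frac14e^{-\rho^2/s^2}$ under $N(y,s^2I)$. Points whose Hessians differ by more than $a$ have disjoint sets $B_x$. Thus
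\[
\log N(a)\le\log4+Cn\rho^2a^{-2}\log2n .
\]
The entropy integral is therefore at most $C\rho\sqrt n\,(\log2n)^{3/2}$.

Write $\xi=BG$ with $\|B\|\le\sigma/\sqrt n$. Apply (i) to the set $\mathcal AB$, using \eqref{eq:frob}:
\[
\E\sup_{X\in\mathcal A}\|X\xi\|\le C\rho\sigma(\log2n)^{3/2}.
\]
The supremum is $\rho\sigma$-Lipschitz in $G$. It is thus at most $C\ell^{3/2}\rho\sigma$, except with probability $e^{-3\ell}$. A union bound over the $O(\ell)$ radii $\rho=\sigma,2\sigma,4\sigma,\ldots\le2$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:hvp}}\label{app:hvp}

Write $[t^a]$ for the coefficient of $t^a$ in a Taylor series at $0$. We first show that, for every fixed $x$,
\begin{equation}\label{eq:coef}
\big\|[t^a]\,\phi(x+tv)\big\|_{L^2}\le2^{-a},\qquad0\le a\le4k .
\end{equation}

Moving the fixed unitaries to the left gives $\psi(x+tv)=UZ(t)\psi_0$, where
\[
Z(t)=e^{tv_nB_n}\cdots e^{tv_1B_1}.
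\]
The unitary $U$ and the skew-Hermitian $B_j$ depend only on $x$, and $\|B_j\|\le\frac12$. Add zero generators so that the number $n'<2n$ of factors is a power of two. Write $v=\Sigma^{1/2}G$. For an interval $I$ of factors, let $Z_a(I)$ be the coefficient of $t^a$ in their ordered product. Let $N_a(I)$ be its $L^2$ operator norm, acting by multiplication on vector-valued polynomials in $G$ of degree at most $4k-a$.

\emph{First order.} We have $Z_1(I)=\sum_iG_iX_i$, where $X_i=\sum_{j\in I}(\Sigma^{1/2})_{ji}B_j$. Both $\sum_iX_i^*X_i$ and $\sum_iX_iX_i^*$ have norm at most $h^2|I|/(4n)$. In Gaussian space, multiplication by $G_i$ equals $\partial_i+\partial_i^*$. A polynomial $Y$ of degree at most $4k$ satisfies $\sum_i\|\partial_iY\|_{L^2}^2\le4k\|Y\|_{L^2}^2$. Bounding $\sum_iX_i\partial_i$ directly and $\sum_iX_i\partial_i^*$ by duality gives
\[
N_1(I)\le\beta\sqrt{|I|},\qquad\beta=2h\sqrt{k/n}.
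\]

\emph{Higher orders.} Let $z=1/(4\beta\sqrt{n'}(1+\log_2n'))$. Let $E_q$ be the maximum of $\sum_{a=2}^{4k}N_a(I)z^a$ over dyadic intervals of length $q$. Then $E_1\le\beta^2z^2$. Splitting an interval in half gives
\[
E_{2q}\le2E_q+(\beta z\sqrt q+E_q)^2 .
\]
By induction, $E_q\le4\beta^2z^2q(1+\log_2q)\le\beta z\sqrt q$ for all dyadic $q\le n'$. For the whole product, it follows that $N_a\le z^{-a}\le4^{-a}$, provided the constant $c$ in $h$ is small.

The same bound holds for $Z(t)^*$, which is also an ordered product. Since $\phi(x+tv)=\langle\psi_0|Z^*U^*\cH UZ|\psi_0\rangle$, its $a$th coefficient has $L^2$ norm at most $(a+1)4^{-a}$. This proves \eqref{eq:coef}. By \eqref{eq:shift}, the same bound holds for each $\partial_i\phi$.

\emph{The remainder.} Fix $i$ and define
\[
b(x)=\sum_ja_j\,\partial_i\phi(y+\tfrac jkx)-\nabla\partial_i\phi(y)^\top x,\qquad F(s)=\E\,b(\sqrt s\,v)^2 .
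\]
The Taylor series of $b$ at $0$ has no terms of degree at most $2k$. Let $\mathcal D=\frac12\sum_{j,j'}\Sigma_{jj'}\partial_j\partial_{j'}$. The heat equation gives $F^{(q)}(s)=\E(\mathcal D^qb^2)(\sqrt s\,v)$, which vanishes at $s=0$ for $q<2k$.

For an independent copy $v'$ of $v$, Wick's formula gives $\mathcal D^qb^2(x)/q!=\E\,[t^{2q}]\,b(x+tv')^2$. By Taylor's theorem, for some $s\in(0,1)$,
\[
F(1)=\E\,[t^{4k}]\,b(\sqrt s\,v+tv')^2 .
\]
By \eqref{eq:coef}, the $a$th coefficient of $b(\sqrt s\,v+tv')$ has $L^2$ norm at most $(2k^2+1)2^{-a}$. The Cauchy--Schwarz inequality gives $F(1)\le(4k+1)(2k^2+1)^216^{-k}$. Summing over $i$ finishes the proof. \qed

\section{Proof of Proposition~\ref{prop:secret}}\label{app:secret}

Let $X$ be a $p$-linear form on $(\R^d)^p$ with independent standard Gaussian coefficients, so that $X(g)\sim N(0,1)$ for each $g\in\Omega$. Put $\beta=\sqrt d/8$ and $\varphi(t)=\beta\min\{t_+,\beta\}$. For a function $q:\Omega\to[1,2e^{\beta^2}]$, define
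\[
\Psi_q(X)=\log\E_g\big[q(g)e^{\varphi(X(g))}\big],
\]
where $g$ is uniform on $\Omega$.

\emph{Step 1: concentration.} The probability measure $\nu\propto qe^{\varphi(X)}$ has density at most $2e^{2\beta^2}$ with respect to the uniform measure. For independent uniform $g,g'$, each overlap $g_j^\top g_j'$ exceeds $\frac12$ in magnitude with probability at most $2e^{-d/8}$. Hence, for almost every $X$,
\[
\|\nabla\Psi_q\|^2\le\beta^2\,\E_{\nu\otimes\nu}\prod_j|g_j^\top g_j'|\le\beta^2\big(2^{-p}+8pe^{4\beta^2-d/8}\big)\le n^{-8}.
\]
So $|\Psi_q-\E\Psi_q|\le1/n$, except with probability $2e^{-n^6/2}$.

Let $\mathcal Q$ consist of the constant $1$ and all admissible functions $1+e^{P}$, where $P$ is a quadratic polynomial with coefficients in $n^{-3}\mathbb Z\cap[-2n^5,2n^5]$. Then $|\mathcal Q|\le e^{n^3}$. A $\frac1{2p}$-net of each unit sphere also shows that, with probability at least $\frac34$, $|X|\le Cp\sqrt d$ on tuples of unit vectors. We can therefore fix an $X$ with this bound for which
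\[
|\Psi_q(\pm X)-\E\Psi_q|\le1/n\qquad\text{for all }q\in\mathcal Q\text{ and both signs.}
\]
Let $\pi_\pm'\propto e^{\varphi(\pm X)}$. Then
\begin{equation}\label{eq:ratio}
\big|\log\pi_+'(q)-\log\pi_-'(q)\big|\le4/n\qquad\text{for all }q\in\mathcal Q .
\end{equation}

\emph{Step 2: the margin.} We have $\E e^{\Psi_1}\ge e^{\beta^2/2}/3$. Gaussian concentration gives $\log\E e^{\Psi_1}\le\E\Psi_1+n^{-8}$. Hence $\Psi_1(\pm X)\ge\beta^2/2-2$, and
\[
\pi'_\pm\big(\pm X(g)<\beta/4\big)\le e^{2-\beta^2/4}.
\]
Let $\pi_\pm$ be $\pi_\pm'$ conditioned on $\pm X(g)\ge\beta/4$, and let $\tau=X/(3Cp\sqrt d)$. The first property holds with $\gamma=1/(96Cp)$.

\emph{Step 3: transcripts.} Let $\mathbb P_g$ be the law of the transcript, including the random seed of the procedure. Let $\mathbb Q$ be the mixture of these laws over $g\sim N(0,I/\eta)$, where $\eta=\beta^2/p$. Write $Y_t$ for the observations, and put
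\[
\Xi=\sum_tw_tw_t^\top,\qquad\mu=(\Xi+\eta I)^{-1}\sum_tY_tw_t .
\]
A Gaussian integral, valid also for adaptive $w_t$, gives the likelihood ratio
\[
\mathcal L(g)=\frac{d\mathbb P_g}{d\mathbb Q}=\det(I+\Xi/\eta)^{1/2}\exp\Big(\frac{\eta\|g\|^2}2-\frac12(g-\mu)^\top(\Xi+\eta I)(g-\mu)\Big).
\]
On $\Omega$ we have $\eta\|g\|^2=\beta^2$, and the measurement budget gives $\operatorname{tr}\Xi/\eta\le\beta^2$. Hence $\mathcal L\le e^{\beta^2}$ on $\Omega$.

If $\|\mu\|>n$, then $\mathcal L\le1/n$ on $\Omega$. Otherwise $\log\mathcal L$ is a quadratic polynomial with at most $n^2$ coefficients, each bounded by $n^5$, and we round them to multiples of $n^{-3}$. In both cases, $1+\mathcal L$ is within a factor $e^{1/n}$ of a member of $\mathcal Q$. By \eqref{eq:ratio}, the transcript laws under $\pi'_+$ and $\pi'_-$ are at total variation distance
\[
\tfrac12\E_{\mathbb Q}\big|\pi_+'(\mathcal L)-\pi_-'(\mathcal L)\big|\le\tfrac12(e^{6/n}-1)\,\E_{\mathbb Q}\,\pi_-'(1+\mathcal L)=e^{6/n}-1\le7/n .
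\]
The conditioning in Step 2 adds less than $1/n$. \qed

\end{document}
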